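# A direct proof of asymptotic normality for semiparametric GEE in partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the central limit theorem of Chen, Li, Liang and Wang (2015) for semiparametric generalized estimating equations (GEE) in partially linear single-index models. An exact identity linearizes the residuals. Conditioning on the errors reduces sparse and dense longitudinal data to the same sums of independent variables, and one martingale bound controls the effect of the estimated regressors. Existence, rate and normality then follow from a single expansion. We also show that the printed theorem needs a qualification: its normalizing sequence must be taken of the order of the total sample size. This is automatic when the working variances are bounded, and the theorem can fail otherwise.

## 1. Introduction

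Suppose that the $j$th measurement on the $i$th subject follows the partially linear single-index model
$$
Y_{ij}=Z_{ij}^\top\beta_0+\eta(X_{ij}^\top\theta_0)+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i. \tag{1.1}
$$
The vector $\beta_0\in\mathbb R^d$, the unit vector $\theta_0\in\mathbb R^p$ and the link $\eta$ are unknown. Errors from the same subject may be dependent. The numbers $m_i$ may stay bounded (sparse data) or grow with $n$ (dense data).

For independent observations the model goes back to Carroll et al. (1997); see also Xia and Härdle (2006), Liang et al. (2010) and Wang et al. (2010). For bounded $m_i$, estimating equations in the style of Liang and Zeger (1986) are studied by Li, Lai and Lian (2014), using kernels, and by Zhang et al. (2026), using splines. Chen, Li, Liang and Wang (2015), henceforth CLLW, cover sparse and dense data together. Their Theorem 1, the asymptotic normality of the estimator of $(\beta_0,\theta_0)$, is the subject of this paper.

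CLLW split the link estimator into four terms and expand each, using three lemmas from a supplement. They take consistency from the literature and then substitute the expansions into the estimating equation. We use none of those results. Our proof rests on three observations.

1. A local linear fit reproduces affine functions exactly. The term of the residual that is linear in the parameter can therefore be read off from an identity, with no asymptotic expansion of the link estimator.
2. Given the errors, each kernel average is a weighted sum of i.i.d. variables. No truncation, within-subject covariance calculation or distinction between sparse and dense data is needed.
3. Given the covariates, the estimated regressors are affine in the errors. One bound for such vectors handles both the estimating function at the true parameter and its increments.

No separate consistency proof is required, and three of CLLW's conditions can be dropped.

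The tools are known. The reproducing property is classical (Fan and Gijbels, 1996), and linearizing through pairwise differences of the index resembles minimum average variance estimation (Xia and Härdle, 2006). Splitting a quadratic form into martingales is standard (e.g., de Jong, 1987). The martingale inequality comes from Bercu and Touati (2008) and de la Peña, Klass and Lai (2004). The fixed-point argument for existence goes back to Aitchison and Silvey (1958) and is used for GEE by Wang (2011).

Section 2 defines the estimator, Section 3 states the theorem, and Section 4 concludes. The assumptions are in Appendix A, the proof is in Appendix B, and its auxiliary lemmas are proved in Appendix C.

## 2. Estimation methodology

Stack the $N=\sum_i m_i$ observations into $Y,Z,X,e$ and label them by $a,b$. Subscripts $i,i'$ refer to the blocks belonging to subjects. An observation $a$ of subject $i$ has weight $w_a=1/(nm_i)$. We write $|\cdot|$ for the Euclidean norm, and $v\odot A$ for the matrix $A$ with row $a$ multiplied by $v_a$.

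For a kernel $K$, a bandwidth $h$ and a point $x$, put $s_b=(X_b-x)^\top\theta/h$, $k(s)=K(s)(1,s)^\top$ and
$$
M=\frac1h\sum_b w_bk(s_b)(1,s_b),\qquad F(v)=\frac1h\sum_b w_bk(s_b)v_b .
$$
The local linear smoothers for the level and the slope are the $N\times N$ matrices $S$ and $D$ given by
$$
\big((Sv)_a,\;h(Dv)_a\big)^\top=M^{-1}F(v)\quad\text{at }x=X_a. \tag{2.1}
$$
A singular $M$, which occurs with vanishing probability, is inverted in the Moore–Penrose sense. Otherwise, least squares fits affine data exactly, so
$$
S\mathbf 1=\mathbf 1,\qquad SX\theta=X\theta,\qquad D\mathbf 1=0,\qquad DX\theta=\mathbf 1. \tag{2.2}
$$

Define
$$
\tilde Z=(I-S)Z,\quad \tilde X=(I-S)X,\quad R=(I-S)(Y-Z\beta),\quad \hat g=D(Y-Z\beta),\quad \hat\Lambda=(\tilde Z,\ \hat g\odot\tilde X).
$$
Let $W=\operatorname{diag}(W_1,\dots,W_n)$, where $W_i^{-1}$ is the working covariance matrix of subject $i$. The estimating equation of CLLW is
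$$
\hat\Lambda^\top WR=0. \tag{2.3}
$$
A solution $(\hat\beta,\hat\theta_1)$ gives the estimator $\hat\gamma=(\hat\beta^\top,\hat\theta^\top)^\top$ of $\gamma_0=(\beta_0^\top,\theta_0^\top)^\top$, where $\hat\theta=\hat\theta_1/|\hat\theta_1|$.

## 3. Theoretical properties

Write $\rho_v(u\mid\theta)=\mathrm E(v_a\mid X_a^\top\theta=u)$ and $\rho_v(u)=\rho_v(u\mid\theta_0)$. With functions applied row by row, put
$$
U=X\theta_0,\qquad g=\dot\eta(U),\qquad \Lambda=\big(Z-\rho_Z(U),\ g\odot\{X-\rho_X(U)\}\big).
$$
Let $(\theta_0,B_0)$ be an orthogonal matrix and $J=\operatorname{diag}(I_d,B_0)$. As in CLLW, suppose that for some $\omega_n\to\infty$,
$$
\frac{\Lambda^\top W\Lambda}{\omega_n}\xrightarrow{P}\Omega_0,\qquad
\frac1{\omega_n}\sum_i\mathrm E\big(\Lambda_i^\top W_ie_ie_i^\top W_i\Lambda_i\big)\to\Omega_1, \tag{3.1}
$$
where $H=J^\top\Omega_0J$ is positive definite. Set $\Omega_0^+=JH^{-1}J^\top$.

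**Theorem 1.** *Let Assumptions 1–5 of Appendix A and (3.1) hold, with $N=O(\omega_n)$.*

*(i) With probability tending to one, (2.3) has a solution. The solutions can be chosen so that*
$$
\omega_n^{1/2}(\hat\gamma-\gamma_0)=\Omega_0^+\,\omega_n^{-1/2}\Lambda^\top We+o_P(1)\xrightarrow{d}\mathrm N\big(0,\Omega_0^+\Omega_1\Omega_0^+\big). \tag{3.2}
$$

*(ii) Every sequence of solutions with $1/2\le|\hat\theta_1|\le2$ and $\hat\gamma-\gamma_0=o_P(h)$ satisfies (3.2).*

**Remark 1.** CLLW give no rule for choosing among solutions and impose no global identification condition. If the normalized solution is unique, part (i) is their assertion. Otherwise, part (i) is the usual meaning of such a theorem, as in Xie and Yang (2003) and Li, Lai and Lian (2014).

One may also ask about solutions known only to be consistent. The same proof covers them when the regressions being smoothed vary continuously with $\theta$.

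**Corollary 1.** *If Assumption 6 also holds, then $o_P(h)$ may be replaced by $o_P(1)$ in Theorem 1(ii).*

**Remark 2.** The condition $N=O(\omega_n)$ is not printed in CLLW's theorem. It holds for both normalizations in their Remark 1: $\omega_n=n$ for sparse data and $\omega_n=N$ for dense data.

It also follows from (3.1) whenever the working variances, the diagonal entries of $W^{-1}$, are bounded. Indeed, a column $v$ of $\Lambda J$ has i.i.d. centered entries of positive variance. Thus $|v|^4$ has exact order $N^2$, while
$$
|v|^4\le(v^\top Wv)(v^\top W^{-1}v)=O_P(\omega_nN).
$$
Appendix B.4 gives a counterexample to the theorem without this condition.

## 4. Conclusions and discussions

The proof uses the size of the smoothing weights and the identities (2.2), but not the asymptotic bias or variance of the link estimator. It does use the independence of the covariates within subjects, which is a hypothesis of CLLW's theorem. We do not treat the mixing variant mentioned in their Remark 5, or weights estimated from the responses. We do not know whether Corollary 1 holds without Assumption 6.

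## Appendix A: Regularity conditions

Throughout, $C$ denotes a constant that may change from line to line.

**Assumption 1.** $K$ is a symmetric, continuously differentiable, compactly supported probability density.

**Assumption 2.** The vectors $(X_a,Z_a)$ are i.i.d. The pairs $(e_i,W_i)$ are mutually independent and independent of the covariates, with $\mathrm E(e_i\mid W_i)=0$. The eigenvalues of $W_i$ are at most $C$, and $\mathrm E|e_a|^{2+\delta}\le C$ for some $\delta>0$.

**Assumption 3.** (i) $X_a$ has compact support $\mathcal X$. For $\theta$ in a closed neighborhood $\Theta$ of $\theta_0$ in the unit sphere, the support of $X_a^\top\theta$ is an interval $I_\theta$. On it, the density satisfies $1/C\le f_\theta\le C$ and $|\ddot f_\theta|\le C$.

(ii) $\rho_Z(\cdot)$ has a bounded second derivative, and $\mathrm E|Z_a|^{2+\delta}<\infty$.

**Assumption 4.** $\eta$ is twice continuously differentiable.

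**Assumption 5.** With $m=\max_im_i$, $\nu=1/\sum_aw_a^2$ and $\tau=N^{1/(2+\delta)}$,
$$
\omega_nh^6\to0,\qquad \frac{\nu h^3}{\log n}\to\infty,\qquad \tau^2\log n=o(n^2h/\nu),\qquad m^4=o(\omega_n).
$$

**Remark 3.** These are Assumptions 1–5 of CLLW, in whose notation $T_n=N$ and $N_n(h)=n^2/(\nu h)$. We read their bounds as uniform in the observation and in $\theta$, and their density condition as applying on the supporting interval of each index. The $W_i$ may be nonrandom or depend on the observation times.

We do not need their bound on $W_i\mathrm E(e_ie_i^\top)W_i$, their condition $m^3/h=o(\omega_n)$, or their condition that each summand in (3.1) be negligible. They assume no smoothness of $\rho_X$, so we derive what is needed in Lemma 3.

The last assumption is used only for Corollary 1. It is a smoothness condition of the kind imposed by Ichimura (1993), to whom CLLW refer for consistency.

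**Assumption 6.** The functions $\rho_X(u\mid\theta)$, $\rho_Z(u\mid\theta)$, $\rho_Y(u\mid\theta)$ and their derivatives in $u$ are jointly continuous on $\{(u,\theta):\theta\in\Theta,\ u\in I_\theta\}$.

## Appendix B: Proofs of the main results

### B.1. Notation and two lemmas

**Rates.** Since $W$ is bounded, (3.1) gives $\omega_n=O(N)$, so $\omega_n\asymp N$. Also $N/m\le n\le\nu\le N$. Assumption 5 therefore gives
$$
N^{-1/3}\ll h\ll N^{-1/6},\qquad m\ll N^{1/4},\qquad n\gg N^{3/4}.
$$
Put
$$
\ell=\log N,\qquad \sigma^2=\frac1{\nu h}+\frac1n,\qquad \kappa=\sqrt{\frac{\ell m}N}+\frac1{nh}+\frac{\ell}{Nh^2}.
$$
Using $\nu h^3\gg\ell$, and in particular $1/(\nu h)=o(\nu^{-2/3})$, we obtain
$$
\ell\sigma^2=o(h^2),\qquad \ell mh^2=o(1),\qquad \kappa=o(h),\qquad h^3+\sigma^2+h\kappa=o(N^{-1/2}). \tag{B.1}
$$

**Parameters.** Multiplying $\theta$ by $c>0$ replaces $K(s)$ by $K(cs)$ and divides the last $p$ equations of (2.3) by $c$. We may therefore keep $|\theta|=1$ and use $k(s)=K(cs)(1,s)^\top$, with $c\in[1/2,2]$.

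Write $\gamma=(\beta^\top,\theta^\top)^\top$, $\Delta=\gamma-\gamma_0$ and $t=|\Delta|+N^{-1/2}$. A superscript $0$ means evaluation at $\gamma_0$ with the same $c$. Fix any $r_n\to0$. All bounds below are uniform over $|\Delta|\le r_n$, $c\in[1/2,2]$ and $x\in\mathcal X$. Bounds with a constant $C$ hold with probability tending to one.

**Norms.** Let $|v|_\infty$ be the largest absolute entry of $v$, and put
$$
\|v\|=|v|/\sqrt N,\qquad \langle u,v\rangle=u^\top Wv/N,
$$
so that $|\langle u,v\rangle|\le C\|u\|\|v\|$. Let $z=We$. For $a$ in subject $i$, let $\alpha_a=1+|z_i|^2/m$, and set $\|v\|_*^2=N^{-1}\sum_a\alpha_av_a^2$. Then $\|v\|\le\|v\|_*$ and $\mathrm E\alpha_a\le C$. The relation $A\lesssim B$ means that each entry of $A$ is, in absolute value, at most $C$ times the corresponding entry of $B$.

**Windows.** Choose $L$ such that $k(s)=0$ for $|s|>L$ and all $c$. A *window* is a set $\{b:|(X_b-x)^\top\theta|\le Lh\}$. Let $P_{ab}=w_b/h$ if $b$ is in the window around $X_a$ for $\theta$ or for $\theta_0$, and $P_{ab}=0$ otherwise. Put $\bar Z_a=|Z_a|$.

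Finally, $G$ ranges over the initial and final segments of $\{1,\dots,n\}$, and $e_G$ is $e$ with the blocks outside $G$ set to zero.

**Lemma 1.** *(i) The row sums of $P$ are at most $C$, the block $P_{ii}$ has operator norm at most $C(m_i+\ell/h)/(nm_i)$, and $\|P\bar Z\|_*=O_P(1)$. Moreover,*
$$
S,\ hD\lesssim P,\qquad S-S^0,\ h(D-D^0)\lesssim\min(1,t/h)P.
$$

*(ii) Uniformly in $G$,*
$$
|Se_G|_\infty+h|De_G|_\infty=o_P(h),\qquad |(S-S^0)e_G|_\infty+h|(D-D^0)e_G|_\infty=o_P(t).
$$

*(iii) We have $\|S^0e\|+h\|z\odot D^0e\|=O_P(\sigma)$. For a column $v$ of $(Z,X)$, the vector $\zeta=\rho_v(U)-S^0v$ satisfies $\|\zeta\|_*=O_P(h^{3/2}+\sigma)$. For a column of $X$, also $|\zeta|_\infty=o_P(h)$.*

Call a random function of $(\gamma,c,x)$ *tame* if its supremum and its Lipschitz constant are $O_P(N^C)$. The entries of $S$ and $D$ are tame, because $k$ is Lipschitz and $M^{-1}$ is bounded (Appendix C.2). So are $1/t$ and the data, and hence all sums and products of these that occur below.

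**Lemma 2.** *Let $\Phi=\phi+Be$, where the vector $\phi$ and the matrix $B$ are tame and depend only on the covariates and $(\gamma,c)$. If*
$$
\|\phi\|_*=O_P(1),\qquad B\lesssim P/h,\qquad \max_G|Be_G|_\infty=O_P(1),
$$
*then $\|\Phi\|=O_P(1)$ and $\langle\Phi,e\rangle=O_P(\kappa)$.*

We also use the following inequality, derived in Appendix C.1. For each parameter value, let $A=\sum_jd_j$ be a sum of martingale differences with finite conditional variances, and let $V=\sum_j(d_j^2+\mathrm E_{j-1}d_j^2)$. If $A$ and $V$ are tame, then uniformly
$$
A^2\le C\ell(1+V). \tag{B.2}
$$

### B.2. Proof of Theorem 1

Put $\Psi=\langle\hat\Lambda,R\rangle$, so that (2.3) reads $\Psi=0$.

**Step 1: the residuals.** If $P_{ab}\ne0$, then $|U_b-U_a|\le C(h+t)$, and hence
$$
r_{ab}:=\eta(U_b)-\eta(U_a)-g_a(U_b-U_a)=O\{(h+t)^2\}.
$$
Substitute $U=X\theta-X(\theta-\theta_0)$ in the linear term, multiply by $S_{ab}$ and sum over $b$. By (2.2),
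$$
(S-I)\eta(U)=(g\odot\tilde X)(\theta-\theta_0)+q,\qquad q_a=\sum_bS_{ab}r_{ab}.
$$
With $\tilde\Lambda=(\tilde Z,\ g\odot\tilde X)$, this gives the exact identity
$$
R=e-Se-\tilde\Lambda\Delta-q. \tag{B.3}
$$
Lemma 1(i) gives $|q^0|_\infty\le Ch^2$ and $|q-q^0|_\infty\le Ct(h+t)$. Parts (ii) and (iii) then give
$$
|R^0-e|_\infty=o_P(h),\qquad \|R^0-e\|=O_P(h^2+\sigma),\qquad \|R-R^0+\tilde\Lambda\Delta\|=o_P(t). \tag{B.4}
$$

Write $\hat g=\bar g+De$, where $\bar g=D\eta(U)-DZ(\beta-\beta_0)$. By (2.2) again,
$$
\bar g_a^0-g_a=\sum_bD^0_{ab}r_{ab}=O(h).
$$
In particular, $\bar g^0$ and $\hat g^0$ have bounded entries.

**Step 2: the equation at $\gamma_0$.** Fix a column $v$ of $(Z,X)$ and put $\xi=v-\rho_v(U)$. The corresponding columns of $\Lambda$ and $\hat\Lambda^0$ are $g\odot\xi$ and $\hat g^0\odot(\xi+\zeta)$. For a column of $Z$, read $g$, $\bar g^0$ and $\hat g^0$ as $\mathbf 1$. The corresponding coordinate of $\Psi^0-\langle\Lambda,e\rangle$ is
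$$
N^{-1}\xi^\top y+\langle\hat g^0\odot\zeta,\,R^0-e\rangle+\langle\hat g^0\odot\zeta,\,e\rangle, \tag{B.5}
$$
where $y=(\hat g^0-g)\odot z+\hat g^0\odot W(R^0-e)$.

Given $(U,e,W)$, the vector $y$ is fixed and the $\xi_a$ are independent and centered. The first part of $y$ has norm $\|\cdot\|$ of order $O_P(h+\sigma/h)$. It is present only for columns of $X$, for which $\xi$ is bounded. The entries of the second part are uniformly $O_P(\sqrt m\,h)$, by (B.4) and the block structure of $W$. Hence
$$
\sum_a\{\xi_a^2+\mathrm E(\xi_a^2\mid U_a)\}y_a^2=N\,O_P(\sigma^2/h^2+mh^2)=o_P(N/\ell).
$$
By (B.2), the first term of (B.5) is $o_P(N^{-1/2})$.

The second term is $O_P(h^3+\sigma^2)$ by the Cauchy–Schwarz inequality. The third is $O_P(h\kappa)$ by Lemma 2, with $\phi=\bar g^0\odot\zeta/h$, and with $B=(\zeta/h)\odot D^0$ for a column of $X$ and $B=0$ for a column of $Z$. Thus (B.1) gives
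$$
\Psi^0=\langle\Lambda,e\rangle+o_P(N^{-1/2}). \tag{B.6}
$$

**Step 3: the increments.** Since $(D-D^0)\mathbf 1=0$ and $\min(1,t/h)(h+t)\le2t$,
$$
\{(D-D^0)\eta(U)\}_a=\sum_b(D-D^0)_{ab}\{\eta(U_b)-\eta(U_a)\}=O(t/h).
$$
By Lemma 1(i), the vector $\bar g-\bar g^0$ and the columns of $\tilde Z-\tilde Z^0$ are therefore $\lesssim(t/h)(\mathbf 1+P\bar Z)$. The entries of $\tilde X$ and of $(h/t)(\tilde X-\tilde X^0)$ are bounded.

It follows that each column of $(h/t)(\hat\Lambda-\hat\Lambda^0)$ equals $\phi+Be$ with $\phi\lesssim\mathbf 1+P\bar Z$. For a column of $\tilde Z$ we have $B=0$, and for a column $\tilde v$ of $\tilde X$,
$$
B=(h/t)\{\tilde v\odot(D-D^0)+(\tilde v-\tilde v^0)\odot D^0\}.
$$
Lemma 1(i) and (ii) verify the hypotheses of Lemma 2, so
$$
\|\hat\Lambda-\hat\Lambda^0\|=O_P(t/h),\qquad \langle\hat\Lambda-\hat\Lambda^0,e\rangle=O_P(\kappa t/h)=o_P(t). \tag{B.7}
$$
The same entrywise bounds give $\|\tilde\Lambda-\tilde\Lambda^0\|=O_P(t/h)$.

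Now suppose that $r_n=o(h)$. Since $\|\zeta\|$ and $|\hat g^0-g|_\infty$ are $o_P(1)$, we obtain
$$
\|\hat\Lambda-\Lambda\|+\|\tilde\Lambda-\Lambda\|=o_P(1). \tag{B.8}
$$
This is the only use of $r_n=o(h)$. Consider the identity
$$
\Psi-\Psi^0=\langle\hat\Lambda,R-R^0\rangle+\langle\hat\Lambda-\hat\Lambda^0,R^0-e\rangle+\langle\hat\Lambda-\hat\Lambda^0,e\rangle.
$$
By (B.4), (B.7) and (B.8), the first term is $-\langle\Lambda,\Lambda\rangle\Delta+o_P(t)$ and the other two are $o_P(t)$. With (B.6), this proves the uniform expansion
$$
\Psi=\langle\Lambda,e\rangle-\langle\Lambda,\Lambda\rangle\Delta+o_P\big(|\Delta|+N^{-1/2}\big). \tag{B.9}
$$

**Step 4: solving the equation.** The rows of $\Lambda$ are i.i.d., centered and independent of $z$. The Marcinkiewicz–Zygmund and Jensen inequalities, applied given $z$, yield
$$
\sum_i\mathrm E|\Lambda_i^\top z_i|^{2+\delta}\le C\sum_i\mathrm E|z_i|^{2+\delta}\le CNm^{\delta/2}=o(\omega_n^{1+\delta/2}).
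$$
By Lyapunov's theorem and (3.1), $\omega_n^{-1/2}\Lambda^\top We\xrightarrow{d}\mathrm N(0,\Omega_1)$.

Use $\lambda=J^\top\Delta$ as a local coordinate. Because $|\theta|=1$, we have $\Delta=J\lambda+O(|\lambda|^2)$, and (B.9) becomes
$$
(N/\omega_n)J^\top\Psi=\omega_n^{-1}J^\top\Lambda^\top We-H\lambda+o_P\big(|\lambda|+N^{-1/2}\big). \tag{B.10}
$$
A solution as in part (ii) satisfies $|\Delta|\le r_n$ with probability tending to one, for some deterministic $r_n=o(h)$. At that solution, (B.10) gives first $\lambda=O_P(N^{-1/2})$ and then (3.2). This proves part (ii).

For part (i), take $c=1$ and $r_n=N^{-1/3}$. By (B.10), with probability tending to one, $\lambda^\top J^\top\Psi<0$ on the whole sphere $|\lambda|=r_n/2$. A continuous vector field that points inward on the boundary of a ball has a zero inside, by Brouwer's theorem. Hence $J^\top\Psi=0$ at some point of the ball.

Also $(0,\theta^\top)\Psi=0$ identically, since $\tilde X\theta=0$. The vector $(0,\theta^\top)^\top$ and the columns of $J$ span $\mathbb R^{d+p}$, so $\Psi=0$ at that point. Choose the lexicographically smallest zero in the closed ball and apply part (ii). ∎

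### B.3. Proof of Corollary 1

It suffices to prove (B.8) for arbitrary $r_n\to0$. Let $v$ be a column of $(Z,X,\eta(U))$. Assumption 6 applies to the last column too, since its regression on the index is $\rho_Y-\rho_Z^\top\beta_0$.

For fixed $x$, Taylor's formula gives $\mathrm EF(v)=(\mathrm EM)(\rho_v,h\dot\rho_v)^\top+o(h)$, with $\rho_v$ and $\dot\rho_v$ evaluated at $(x^\top\theta\mid\theta)$. Appendix C.2 shows that $M-\mathrm EM=o_P(h)$. Applying (B.2) to the coordinates of $N\{F(v)-\mathrm EF(v)\}$ gives
$$
|F(v)-\mathrm EF(v)|^2\le C\ell\Big[N^{-2}+h^{-2}\sum_bw_b^2\big\{v_b^2|k(s_b)|^2+\mathrm E\,v_b^2|k(s_b)|^2\big\}\Big].
$$
Set $x=X_a$ and average over $a$. Every window contains at most $CNh$ observations, by (C.2), so the average is $O_P(\ell\sigma^2)=o_P(h^2)$. By (2.1),
$$
\|Sv-\rho_v(X\theta\mid\theta)\|+h\|Dv-\dot\rho_v(X\theta\mid\theta)\|=o_P(h).
$$
Joint continuity and $|De|_\infty=o_P(1)$ now give $\|Sv-\rho_v(U)\|+\|\hat g-g\|=o_P(1)$. Since $\tilde X$ has bounded entries, (B.8) follows. ∎

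### B.4. The condition $N=O(\omega_n)$ cannot be omitted

Take $p=d=1$, $\theta=1$, $\eta(u)=u^2$ and $Z_a=X_a^2+\xi_a$. Let $X_a$ be uniform on $[0,1]$ and let $\xi_a,e_a$ be standard normal, all independent. Set
$$
m_i=m=\lfloor n^{0.2}\rfloor,\qquad h=n^{-0.17},\qquad W_i=m^{-1}\mathbf 1\mathbf 1^\top+m^{-2}I.
$$
Both $\operatorname{tr}W_i$ and $\operatorname{tr}W_i^2$ tend to one. All conditions of CLLW, including those dropped in Remark 3, hold with $\omega_n=n$, $\delta=4$ and $\Omega_0=\Omega_1=\operatorname{diag}(1,0)$.

The proof of Lemma 1(i) still applies. Here $P$ is symmetric, so $S$ has bounded operator norm, and $\sum_{a,b}S_{ab}^2\le C/h$. The quantity $q_a=\sum_bS_{ab}(X_b-X_a)^2$ is $O(h^2)$. By (C.1), it equals $h^2\{\int s^2K(s)\,ds+o_P(1)\}$ uniformly for $X_a\in[Lh,1-Lh]$. The solution of (2.3) is
$$
\hat\beta-\beta_0=\frac{\{(I-S)\xi-q\}^\top W\{(I-S)e-q\}}{\{(I-S)\xi-q\}^\top W\{(I-S)\xi-q\}}.
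$$
The denominator is $n\{1+o_P(1)\}$, because $|S\xi+q|^2=o_P(n)$. Given $X$, the numerator has variance at most $C(\operatorname{tr}W^2+|q|^2)=O(n)$. Its mean is $q^\top Wq$, which lies between $(\sum_aq_a)^2/N$ and $C|q|^2$ and so has exact order $Nh^4\asymp n^{0.52}$.

Thus $\hat\beta$ is consistent, but $\omega_n^{1/2}(\hat\beta-\beta_0)\to\infty$ in probability.

## Appendix C: Proofs of the auxiliary lemmas

### C.1. Two standard inequalities

To derive (B.2), start from $\exp(y-y^2/2)\le1+y+y^2/2$, valid for all real $y$. Successive conditioning gives $\mathrm E\exp(\lambda A-\lambda^2V/2)\le1$ for real $\lambda$ (Bercu and Touati, 2008). Integrating $\lambda$ against the standard normal density gives
$$
\mathrm E\Big[(1+V)^{-1/2}\exp\frac{A^2}{2(1+V)}\Big]\le1
$$
(de la Peña, Klass and Lai, 2004, Theorem 2.1). Hence $A^2\le(1+V)\{2y+\log(1+V)\}$ with probability at least $1-\exp(-y)$. Take $y=C\ell$ and a union bound over a parameter grid of polynomial size. Tameness extends the bound from the grid to all parameter values.

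Next, let $\mathcal F$ be a class of functions on $\mathcal X$ with $|\varphi|\le C$ and $\Pr\{\varphi(X_b)\ne0\}\le Ch$. Suppose it has an $N^{-1}$-net of size at most $N^C$ in the supremum norm. Let $\pi$ range over at most $N^C$ vectors that are functions of $(e,W)$. Then, simultaneously for all $\varphi\in\mathcal F$ and all $\pi$,
$$
\Big|\sum_b\pi_b\{\varphi(X_b)-\mathrm E\varphi(X_b)\}\Big|\le C\big(\sqrt{h\ell}\,|\pi|+\ell|\pi|_\infty\big). \tag{C.1}
$$
Indeed, given $(e,W)$, the summands are independent, are bounded by $C|\pi|_\infty$, and have total variance at most $Ch|\pi|^2$. Bernstein's inequality and a union bound give (C.1) on the net. Leaving the net costs at most $2|\pi|_\infty$. Each class used below has such a net, since it is Lipschitz in $(\gamma,c,x)$ with constant $N^C$.

Apply (C.1) to a trapezoidal function of $s_b$ that dominates the indicator of $[-L,L]$. For $\pi\ge0$, using $|\pi|^2\le|\pi|_\infty\sum_b\pi_b$, we obtain
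$$
\sum_{b\in\text{window}}\pi_b\le C\Big(h\sum_b\pi_b+\ell|\pi|_\infty\Big)\quad\text{for every window.} \tag{C.2}
$$

### C.2. Proof of Lemma 1

(i) Taking $\pi=w$ in (C.2) bounds the row sums of $P$. Taking the indicator of subject $i$ shows that the symmetric block $P_{ii}$ has at most $C(m_ih+\ell)$ nonzero entries per row. This bounds its operator norm.

The moment condition gives $|e|_\infty=O_P(\tau)$, so $\ell|\alpha|_\infty=O_P(\ell\tau^2)=o_P(Nh)$. By (C.2), the window sums of $\alpha$ are $O_P(Nh)$. The Cauchy–Schwarz inequality then gives
$$
\|P\bar Z\|_*^2\le\frac CN\sum_b\bar Z_b^2\sum_a\alpha_aP_{ab}=O_P(1)\sum_bw_b\bar Z_b^2=O_P(1).
$$

By (C.1) with $\pi=w$, we have $M-\mathrm EM=o_P(h)$. Moreover,
$$
\mathrm EM=\int K(cs)(1,s)^\top(1,s)f_\theta(x^\top\theta+hs)\,ds .
$$
The density in this integral is at least $1/C$ on $[0,L]$ or on $[-L,0]$. As $K$ is symmetric, $\mathrm EM$ is uniformly positive definite, so $|M^{-1}|\le C$.

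Changing $\theta_0$ to $\theta$ changes $k(s_b)$ and $k(s_b)(1,s_b)$ by at most $Ct/h$, and only for $b$ in the two windows. Hence $|M^{-1}-(M^0)^{-1}|\le Ct/h$. The entrywise bounds follow from (2.1).

(ii) Take $\pi=w\odot e_G$. Uniformly in $G$,
$$
|\pi|=O_P(\nu^{-1/2}),\qquad |\pi|_\infty=O_P(\tau/n),\qquad \sum_b\pi_b=O_P(n^{-1/2}).
$$
The last bound is Kolmogorov's maximal inequality, since each subject contributes variance at most $C/n^2$. As $|\mathrm E\varphi(X_b)|\le Ch$, inequality (C.1) and Assumption 5 give
$$
\frac1h\sum_b\pi_b\varphi(X_b)=O_P\Big(n^{-1/2}+\sqrt{\frac{\ell}{\nu h}}+\frac{\ell\tau}{nh}\Big)=O_P(\sqrt\ell\,\sigma)=o_P(h).
$$
Apply this to the coordinates of $k(s_b)$ and of $(h/t)\{k(s_b)-k(s_b^0)\}$. It gives $F(e_G)=o_P(h)$ and $F(e_G)-F^0(e_G)=o_P(t)$. Now use (2.1) and the bounds on $M^{-1}$ and its increment.

(iii) Fix $x=X_a$ and put $\xi=v-\rho_v(U)$. Given $(e,W,X_a)$, the terms $b\ne a$ of $F^0(e)$ are independent. Therefore
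$$
\mathrm E\{|F^0(e)|^2\mid e,W\}\le C\Big\{\frac1h\sum_bw_b^2e_b^2+\Big(\sum_bw_be_b\Big)^2+\frac{|e|_\infty^2}{(nh)^2}\Big\}=O_P(\sigma^2).
$$
The terms of $F^0(\xi)$ are centered and uncorrelated. Integrating first over $U_a$ when $b\neq a$ gives
$$
\mathrm E|F^0(\xi)|^2\le C\{(\nu h)^{-1}+(nh)^{-2}\}\le C\sigma^2.
$$
These bounds do not depend on $a$ or $c$, and they hold equally for $\partial_cF^0$. They therefore hold with $\sup_c$ inside the expectation, because
$$
\sup_c|F^0|^2\le C\int_{1/2}^2\big(|F^0|^2+|\partial_cF^0|^2\big)\,dc.
$$
Average over $a$ with weights $1$, $z_a^2$ or $\alpha_a$. Each is a function of $(e,W)$ with average $O_P(1)$, so
$$
\|S^0e\|+h\|z\odot D^0e\|+\|S^0\xi\|_*=O_P(\sigma).
$$
For a column of $X$, the variable $\xi_b$ is bounded. Applying (C.1) to the centered functions $\xi_bk(s_b^0)$ gives $|S^0\xi|_\infty=o_P(h)$.

Finally, $\zeta=(I-S^0)\rho_v(U)-S^0\xi$. The derivative $\dot\rho_v$ is Hölder continuous of order $1/2$, by Assumption 3(ii) or Lemma 3 below. So (2.2) gives $|(I-S^0)\rho_v(U)|_\infty\le Ch^{3/2}$. ∎

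### C.3. Proof of Lemma 2

The bound on $\|\Phi\|$ is immediate. For the other bound, write
$$
N\langle\Phi,e\rangle=\sum_iz_i^\top\Big(\phi_i+\sum_{i'<i}B_{ii'}e_{i'}\Big)+\sum_iz_i^\top\sum_{i'>i}B_{ii'}e_{i'}+\sum_iz_i^\top B_{ii}e_i .
$$
Given the covariates, the first sum is a martingale in increasing order of subjects, and the second is one in decreasing order. For $a$ in subject $i$, we have $|z_i|^2+\mathrm E|z_i|^2\le Cm\alpha_a$. Both martingales therefore satisfy
$$
V\le CmN\Big(\|\phi\|_*^2+\|\mathbf 1\|_*^2\max_G|Be_G|_\infty^2\Big)=O_P(mN).
$$
By (B.2), both are $O_P(\sqrt{\ell mN})$. By Lemma 1(i), the third sum is at most
$$
C\sum_i|e_i|^2\,\frac{m_i+\ell/h}{nm_ih}=O_P\Big(\frac N{nh}+\frac{\ell}{h^2}\Big)
$$
in absolute value. Divide by $N$. ∎

### C.4. Smoothness of $\rho_X$

This last lemma is unnecessary if $\rho_X$ is assumed to be as smooth as $\rho_Z$. Its proof uses the classical dyadic argument for inverse theorems in approximation theory.

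**Lemma 3.** *Under Assumption 3(i), $\rho_X$ has a version on $I_{\theta_0}$ whose derivative is Hölder continuous of order $1/2$.*

*Proof.* Let $T$ be a coordinate of $X_a$. It suffices to prove the claim for $\psi=f_{\theta_0}\rho_T$. By reflection, it suffices to treat $u$ in the left two thirds of $I_{\theta_0}$.

Choose a smooth $\varphi$ supported in $[1,2]$ with $\int\varphi=1$ and $\int x\varphi(x)\,dx=0$. Put
$$
A_s(y,u)=\mathrm E\Big[\frac1s\,\varphi\Big(\frac{U_a+yT-u}{s}\Big)\Big],\qquad Q_s=A_s-A_{s/2}.
$$
Let $s$ be small and $0\le y\le s^{3/2}$. The variable $U_a+yT$ is a multiple, by a factor near one, of $X_a^\top\theta$ for some $\theta\in\Theta$. Its support contains $[u+s/2,u+2s]$.

The kernel defining $Q_s$ annihilates affine functions, so $|\partial_u^jQ_s|\le Cs^{2-j}$ for $j=0,1$. Differentiation under the expectation gives $|\partial_y^4\partial_u^jQ_s|\le Cs^{-4-j}$.

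Any smooth $Q$ on $[0,\varepsilon]$ satisfies the Landau–Kolmogorov inequality
$$
|Q'(0)|\le C\big(\varepsilon^{-1}\sup|Q|+\varepsilon^3\sup|Q^{(4)}|\big),
$$
by Taylor's formula and the equivalence of norms on cubic polynomials. Taking $\varepsilon=s^{3/2}$ gives $|\partial_y\partial_u^jQ_s(0,u)|\le Cs^{1/2-j}$.

Now $\partial_yA_s(0,u)=-\psi_s'(u)$, where $\psi_s(u)=\int\varphi(x)\psi(u+sx)\,dx$. Thus
$$
|\psi_s'-\psi_{s/2}'|\le Cs^{1/2},\qquad |\psi_s''-\psi_{s/2}''|\le Cs^{-1/2}.
$$
Along $s=s_0,s_0/2,s_0/4,\dots$, the derivatives $\psi_s'$ converge uniformly, while $\psi_s\to\psi$ almost everywhere. So $\psi$ has a continuously differentiable version, and
$$
|\psi'(u)-\psi'(u')|\le C|u-u'|+C\sum_s\min\big(s^{1/2},\,|u-u'|s^{-1/2}\big)\le C|u-u'|^{1/2}.\qquad∎
$$
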